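# Staged Elicitation: The Round Complexity of Nearly Optimal Fair Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many survey rounds are needed to learn a fairness standard well enough to repair a predictor? Suppose the protected pairs among $n$ profiles share one unknown tolerance. Shah (2026) showed that one round of $O(n^2/\eta^2)$ noisy responses then gives a feasible repair within $\eta$ of the least possible score movement. That work leaves open how to allocate queries when tolerances differ. We determine the worst-case cost, up to logarithmic factors, for every number of tolerances and rounds. With pair-specific tolerances and $k$ rounds it is $n^{3+1/a_k}/\eta^2$, where $a_k=1,3,8,20,49,\dots$ are the partial sums of the Pell numbers. One round therefore has quartic cost, no number of rounds improves on cubic cost, and reaching nearly cubic cost takes about $\log_{1+\sqrt2}\log n$ rounds. The lower bound hides shortcuts in nested blocks along a path. A polynomial-time survey design matches it and serves all predictors at once. The same exponents govern the search for a nearly shortest path in an undirected graph with noisy edge lengths.

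## 1 Introduction

An individual fairness standard says which people are comparable and how far apart their scores may be (Dwork et al., 2012). Shah (2026) represents such a standard on a finite pool by a graph whose edges carry tolerances. A predictor is repaired by moving its scores as little as possible until every edge is respected. When tolerances come from survey responses, the repair must be conservative, and the excess movement depends on how precisely they are known.

For a common tolerance, Shah proves matching upper and lower response bounds, and the upper bound uses a single round (Theorems 7 and 8 there). For different tolerances, Shah gives a stopping certificate and a rule that queries the current critical path. The cost of that rule and the optimal allocation are left open (Section 5.2 and Appendix G.2 there). Applying the one-round design separately to $p$ tolerances costs about $pn^2/\eta^2$ responses, which is quartic when every pair has its own tolerance.

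We determine how far this cost can be reduced. The answer depends on the number of rounds, that is, on how often the questionnaire can be redesigned using earlier answers.

**Exact exponents.** Up to logarithmic factors, separate estimation is optimal when $p\le n$ or when there is one round. For $p\ge n$, the cost with $k$ rounds is $n^3\eta^{-2}(p/n)^{1/a_k}$, where $a_k=2a_{k-1}+a_{k-2}+1$ (Theorem 2). Pair-specific tolerances give the following exponents.

| Rounds $k$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Exponent of $n$ | $4$ | $10/3$ | $25/8$ | $61/20$ | $148/49$ | $3$ |

**A lower bound uniform in the number of rounds.** Our construction has linearly many profiles, each of which may shorten a path at one hidden location. A nearly optimal repair must decide most of these shortcuts. With too few responses, each round narrows a location by at most one level of a hierarchy, and the rounds run out before the shortcut can be tested. The bound loses only an absolute constant, however large $k$ is (Theorem 5).

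**A matching design for arbitrary graphs.** Each round measures a random sample of the unresolved pairs. Distances through the sample suggest how much precision the other pairs need, and the next round checks these suggestions. The output is a set of tolerance bands whose lower and upper shortest-path distances agree within $2\eta$ (Theorem 6).

## 2 Class-specific tolerances and survey rounds

An *instance* consists of a pool $V$ of $n$ profiles, scores $h\in[0,1]^V$, a source graph with known nonnegative edge budgets, and a simple target graph. The target edges are partitioned into at most $p$ *classes*. All of this is known. Each class $\gamma$ has an unknown tolerance $c_\gamma\in[0,1]$, which is the budget of its edges. Thus $p=1$ is a common tolerance, and $p=\binom n2$ allows pair-specific tolerances.

We work in the multigraph of all source and target edges and write $c$ for the true budgets. For any budget vector $b$, let $d_b$ be shortest-path distance and put
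$$
\mathcal F_b=\{z\in[0,1]^V:|z_x-z_{x'}|\le b_e\text{ for every edge }e=xx'\}.
$$
We use the repair identity
$$
r_b(h):=\min_{z\in\mathcal F_b}\|z-h\|_\infty=\tfrac12\max_{x,x'}\big[\,|h_x-h_{x'}|-d_b(x,x')\,\big]_+ . \tag{1}
$$
A minimizer can be computed by shortest paths (Shah, 2026, Section 2.1 and Appendix A, following McShane, 1934).

**Responses.** Fix known constants $q\in(0,1)$ and $\lambda>0$, and let $\sigma(x)=(1+e^{-x})^{-1}$. A query names a class $\gamma$ and a score gap $g\in[0,1]$. As in Shah's model, it receives a fresh Bernoulli response with mean
$$
\sigma\big(\operatorname{logit}(q)+\lambda(c_\gamma-g)\big).
$$
We need two properties of this model. Both appear in Shah's Appendix G, and Appendix A recalls the arguments. Put $\nu=\min_{|x|\le\lambda/2}\sigma'(\operatorname{logit}(q)+x)$.

**Lemma 1 (Response bounds).**

(a) *At any gap, the response laws for tolerances $c_\gamma$ and $c'_\gamma$ have relative entropy at most $\lambda^2(c_\gamma-c'_\gamma)^2/8$.*

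(b) *For $\tau>0$ and $0<\delta'<1$, a batch of $\lceil2\log(2/\delta')/(\lambda\nu\tau)^2\rceil$ responses gives an interval of length $\tau$ that contains $c_\gamma$ with probability at least $1-\delta'$.*

**Rounds.** A *$k$-round procedure* submits $k$ finite lists of queries. Each list, including its length, may depend on a random seed and on the responses to earlier lists. The procedure then returns scores $z$. It *succeeds* if
$$
z\in\mathcal F_c\qquad\text{and}\qquad\|z-h\|_\infty\le r_c(h)+\eta .
$$
Let $N_k(n,p,\eta)$ be the infimum of all $N$ for which every instance has a $k$-round procedure that, under every tolerance vector, succeeds with probability at least $9/10$ and uses at most $N$ responses in expectation.

## 3 The tradeoff between rounds and responses

Set $a_{-1}=a_0=0$ and $a_j=2a_{j-1}+a_{j-2}+1$. The increments $1,2,5,12,29,\dots$ are the Pell numbers, and
$$
a_k=\tfrac14\big[(1+\sqrt2)^{k+1}+(1-\sqrt2)^{k+1}-2\big]. \tag{2}
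$$
Define
$$
\Phi_k(n,p,\eta)=
\begin{cases}
p\,n^2\eta^{-2},&p\le n,\\
n^3\eta^{-2}(p/n)^{1/a_k},&p\ge n.
\end{cases}
$$
Throughout, $n\ge4$, $1\le p\le\binom n2$, $k\ge1$ and $0<\eta\le1/400$.

**Theorem 2 (Round–response tradeoff).** *There are an absolute constant $c_0>0$ and a constant $C$ depending only on $q,\lambda$ such that*
$$
c_0\lambda^{-2}\,\Phi_k(n,p,\eta)\le N_k(n,p,\eta)\le C\,\Phi_k(n,p,\eta)\log^6(n/\eta).
$$

The two inequalities follow from Theorems 5 and 6. Below, $\widetilde\Theta$ hides constants depending on $q,\lambda$ and fixed powers of the logarithms of $n$ and the inverse accuracy.

**Corollary 3 (Rounds needed for nearly cubic cost).** *Fix $\eta$, and let $p=\binom n2$ and $k=k(n)$. Then $N_k(n,p,\eta)\le n^3(\log n)^{O(1)}$ if and only if*
$$
k\ge\log_{1+\sqrt2}\frac{\log n}{\log\log n}-O(1).
$$

*Proof.* By Theorem 2, the bound holds exactly when $a_k=\Omega(\log n/\log\log n)$. Apply (2). ∎

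**Corollary 4 (Relative accuracy and shortest paths).**

(a) *Under the promise $r_c(h)\ge1/4$, a feasible repair with movement at most $(1+\alpha)r_c(h)$ has $k$-round cost $\widetilde\Theta(\Phi_k(n,p,\alpha))$, for $0<\alpha\le1/200$.*

(b) *In a complete graph with unknown edge lengths in $[0,1]$, finding a path between two given vertices that is within $2\eta$ of shortest has $k$-round cost $\widetilde\Theta(n^{3+1/a_k}\eta^{-2})$. This also holds when a query returns an edge length plus standard Gaussian noise.*

Appendix D proves Corollary 4.

## 4 A lower bound from hidden shortcuts

**Theorem 5 (Lower bound).** *There are an instance with no source edges and a finite family of tolerance vectors, each with $1/4\le r_c(h)\le1/2$, with the following property. Any $k$-round procedure that succeeds with probability at least $9/10$ on every member of the family uses at least $c_0\lambda^{-2}\Phi_k(n,p,\eta)$ responses in expectation on some member.*

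*If $p\ge n$, the target graph is complete. In that case the same bound holds for returning a path between two specified vertices that is within $2\eta$ of shortest.*

We describe the construction for $p\ge n$. Appendix B contains the proof, including the simpler case $p<n$.

**Scales.** Put
$$
B=\max\{1,\lfloor(p/2n)^{1/a_k}\rfloor\},\qquad w_j=B^{a_{k-j}}\quad(0\le j\le k+1).
$$
Then $B\ge\frac14(p/n)^{1/a_k}$ and $w_0\le\min\{p/n,n/4\}$. Each $w_{j+1}$ divides $w_j$, and
$$
w_k=w_{k+1}=1,\qquad w_{j-1}=B\,w_j^2\,w_{j+1}\quad(1\le j\le k). \tag{3}
$$
Let $L=w_0\lfloor n/(4w_0)\rfloor$ and $\xi=200\eta/L$. Thus $n/8\le L\le n/4$ and $L\xi\le1/2$.

**The backbone.** Take a path on the vertices
$$
s=v_1^-,\ v_1^+,\ v_2^-,\ v_2^+,\ \dots,\ v_L^-,\ v_L^+=t.
$$
Call $v_i^-v_i^+$ *link* $i$. The links form one class, with tolerance $\xi$. The other backbone edges form a second class, with tolerance $0$. Set $h_s=0$, $h_t=1$, and every other score in the pool to $1/2$.

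**Connectors.** Split $\{1,\dots,L\}$ into consecutive groups of $w_0$ indices, and give each group $w_0$ further vertices, called *connectors*. For a connector $y$ and an index $i$ in its group, the edges $yv_i^-$ and $yv_i^+$ form a class $(y,i)$. All remaining pairs in the pool form one class with tolerance $1$. The backbone and connectors use $3L\le n$ vertices. There are at most $Lw_0+3\le p/4+3\le p$ classes.

Each connector independently draws a uniform *location* $I_y$ in its group and an independent fair bit $\beta_y$. Partition the indices into consecutive blocks of length $w_j$, and let $J_{y,j}$ be the block containing $I_y$. These blocks are nested. The first, $J_{y,0}$, is the group of $y$, and $J_{y,k}=J_{y,k+1}=\{I_y\}$. Set
$$
c_{y,i}=
\begin{cases}
w_j\xi,& i\in J_{y,j}\setminus J_{y,j+1},\quad 0\le j<k,\\
\beta_y\xi,& i=I_y.
\end{cases} \tag{4}
$$
The possible outcomes form the family in Theorem 5.

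**Origin of the recurrence.** Tolerances grow quickly enough away from $I_y$ that $y$ can shorten the backbone only at link $I_y$, and only if $\beta_y=0$. Suppose a procedure enters round $j$ knowing only $J_{y,j-1}$. To learn more than $J_{y,j}$, it must detect the lower tolerances inside $J_{y,j+1}$. A query lands there with probability at most $w_{j+1}/w_{j-1}$, and then carries information of order at most $(w_j\xi)^2$. By (3), the product is $\xi^2/B$ in every round. Deciding most of the $L$ bits therefore costs order $LB/\xi^2$ responses.

## 5 A matching survey design

**Theorem 6 (Upper bound).** *Let $0<\delta\le1/10$. For every instance, a $k$-round procedure that does not read $h$ uses*
$$
O\big(\Phi_k(n,p,\eta)\log^5(n/\eta)\log(n/\delta)\big)
$$
*responses in expectation and returns budgets $\ell,u$ such that, with probability at least $1-\delta$,*
$$
0\le\ell\le c\le u\qquad\text{and}\qquad d_u\le d_\ell+2\eta . \tag{5}
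$$
*The implied constant depends only on $q,\lambda$. The running time is polynomial in $n$ and the number of responses.*

Under (5), $\mathcal F_\ell\subseteq\mathcal F_c$, and (1) gives $r_\ell(h)\le r_u(h)+\eta\le r_c(h)+\eta$. An optimal repair for $\ell$ therefore succeeds for every $h$ simultaneously, and it retains the source constraints.

### 5.1 How much precision an edge needs

An edge can be known coarsely if many profiles lie near it, because a shortest path cannot pass through many such neighborhoods. Write $\mathsf B(x,D)=\{v:d_u(x,v)\le D\}$.

**Lemma 7 (Distance certificate).** *Let $0\le\ell\le u$, $0<\xi\le1$ and $\Lambda\ge1$. Suppose each edge $e=x_ex'_e$ satisfies one of the following, for some number $D_e$:*

- (i) $u_e-\ell_e\le\xi$;
- (ii) $d_u(x_e,x'_e)\le D_e\le\xi\,|\mathsf B(x_e,D_e)|$;
- (iii) $\xi\le D_e\le\Lambda\ell_e\le\Lambda$ *and* $u_e-\ell_e\le\xi\,|\mathsf B(x_e,D_e)|/\Lambda$.

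*Then $d_u\le d_\ell+n\xi\,[\,7+6\log_2(2\Lambda/\xi)\,]$.*

A random sample of classes gives useful distance bounds for nearly all the others. Let $\kappa=2\lceil\log_2n\rceil$. An edge set $R$ *spans* $e$ if it contains a path between the endpoints of $e$ with at most $\kappa$ edges, each of tolerance at most $c_e$.

**Lemma 8 (Sampling).** *Let $E$ be a set of target edges. Select each class meeting $E$ independently with probability $\pi>0$, and let $R$ consist of the edges of $E$ in selected classes. In expectation, at most $2n/\pi$ classes contain an edge of $E$ that $R$ does not span. If $\pi=1$, there are none.*

### 5.2 The procedure

The procedure keeps a band $[\ell_e,u_e]$ on each edge. Source bands are exact, and target bands start at $[0,1]$. To *measure* a class to width $\tau$, apply Lemma 1(b) with $\delta'=\delta/(kn^3)$ and intersect the resulting interval with the bands of its edges. If an intersection is empty, stop with an arbitrary output.

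If $p\le n$, measure every class to width $2\eta/n$ in one round, taking $k=1$. If $p>n$, we may assume $k\le\lceil\log_2n\rceil$, since at that value $(p/n)^{1/a_k}\le2$. For this procedure, set
$$
B=(p/n)^{1/a_k},\qquad w_j=B^{a_{k-j}},\qquad \Lambda=3\kappa,\qquad \xi=\frac{\eta}{C_1n\log(n/\eta)} .
$$
Equation (3) holds, and $p=nw_0$. Since $\log_2(2\Lambda/\xi)=O(\log(n/\eta)+\log C_1)$, a large absolute constant $C_1$ makes the error in Lemma 7 at most $2\eta$.

Choose one endpoint $x_e$ of each target edge as its *owner*. Let $E_0$ be the set of target edges and $A_0=\varnothing$. Round $j=1,\dots,k$ has three steps. The queries of the first two are submitted together.

1. **Sample.** Select each class meeting $E_{j-1}$ independently with probability $1/w_{j+1}$. Measure the selected classes to width $w_j\xi$.

2. **Check.** For each $e\in A_{j-1}$, measure its class to width $\xi m_e/\Lambda$, using the values $D_e,m_e$ stored in the previous round. Once the responses arrive, let $F_j=\{e\in A_{j-1}:\ell_e<D_e/\Lambda\}$. Retire the other edges of $A_{j-1}$.

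3. **Sort** (only if $j<k$). For each $e\in E_{j-1}$, use the current upper budgets to compute and store
$$
D_e=d_u(x_e,x'_e),\qquad m_e=|\mathsf B(x_e,D_e)|.
$$
If $D_e\le\xi m_e$, retire $e$. Otherwise, put $e$ in $E_j$ if $D_e\le\Lambda w_j\xi$, and in $A_j$ if not. Finally, add $F_j$ to $E_j$.

After round $k$, return the bands.

Up to logarithmic factors, $E_{j-1}$ meets at most $nw_{j-1}$ classes in expectation. The sampling step then costs $nw_{j-1}/(w_{j+1}w_j^2\xi^2)=nB/\xi^2$, by the same recurrence that gave the lower bound. Appendix C proves both lemmas and Theorem 6.

## 6 Related work

**Fairness elicitation and repair.** Ilvento (2020) and Jung et al. (2021) learn fairness metrics or pairwise constraints from human judgments. Shah (2026) is the closest work. We take from it the repair objective, the response model, and the practice of repairing at lower confidence endpoints. We also use its observation that feasibility and near-optimality together force a hypothesis test. Its tolerance lower bounds compare two values of one parameter and do not depend on the number of rounds.

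**Noisy shortest paths.** Combinatorial pure exploration (Chen et al., 2014) and the active shortest-path method of Matsypura et al. (2026) give gap-dependent guarantees for fully sequential sampling. Mason et al. (2019) use the triangle inequality to save noisy distance measurements when learning nearest neighbors. Corollary 4(b) is a worst-case characterization for each number of rounds.

**Limited adaptivity.** Minimax regret exponents for batched bandits approach their limit at rate $2^{-k}$ (Perchet et al., 2016; Gao et al., 2019). Liu et al. (2024) prove lower bounds of that form for objectives that grow away from a hidden minimizer, a setting that resembles a single connector. Other exploration problems have iterated-logarithm tradeoffs (Agarwal et al., 2017; Peng and Yang, 2026). Our lower bound uses the standard change-of-measure method (Kaufmann et al., 2016), with a reference law that changes from round to round. The growth rate $1+\sqrt2$ comes from the factor $w_{j+1}$ in (3). Without that factor, the recurrence would give $2^k-1$ in place of $a_k$.

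**Graph sampling and spanners.** Lemma 8 combines the deferred-decision proof of Karger, Klein and Tarjan (1995) with the greedy spanner argument of Althöfer et al. (1993). Filtser et al. (2021) build spanners in few rounds by discarding edges that are already spanned. Lemma 7 uses the Vitali covering argument and the familiar principle that a shortest path meets few large neighborhoods. Versions of this principle appear in Bernstein and Chechik (2016) and in work on weighted additive spanners (see Ahmed et al., 2021, Lemma 1).

## 7 Discussion

The worst-case cost of elicitation grows linearly with the number of tolerances until that number reaches the pool size. Beyond this point, additional rounds remove most of the further cost. For pair-specific tolerances, the second round saves a factor of about $n^{2/3}$, and all later rounds together save about $n^{1/3}$.

A polylogarithmic gap remains between our bounds, and we have not optimized the constants. The lower bound applies to every allocation rule, but we do not determine whether Shah's critical-path rule attains the cubic rate. The hard instances use zero tolerances and tolerances of order $\eta/n$, so a positive tolerance floor may allow smaller costs. Finally, the protected pairs and their classes are assumed known.

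## Appendix A. Response bounds

*Proof of Lemma 1.* For (a), the two Bernoulli natural parameters differ by $\lambda(c_\gamma-c'_\gamma)$. The relative entropy is a first-order Taylor remainder of $\log(1+e^x)$, whose second derivative is at most $1/4$.

For (b), collect $M$ responses at gap $1/2$. The response mean is an increasing function of $c_\gamma\in[0,1]$ with derivative at least $\lambda\nu$. Clip the sample mean to the range of this function and invert it to obtain $\hat c$. Hoeffding's inequality gives
$$
\Pr(|\hat c-c_\gamma|>\tau/2)\le2\exp(-M\lambda^2\nu^2\tau^2/2).
$$
For the stated $M$ this is at most $\delta'$. Return $[\hat c-\tau/2,\hat c+\tau/2]$. ∎

## Appendix B. Proof of the lower bound

Sections B.1–B.3 prove Theorem 5 for $p\ge n$, in the notation of Section 4.

### B.1 Distances in the construction

Call link $i$ *collapsed* if some connector has $I_y=i$ and $\beta_y=0$, and *open* otherwise. Let $Y$ be the number of open links. We show that
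$$
d_c(s,t)=\xi Y,\qquad r_c(h)=\tfrac12(1-\xi Y)\in[\tfrac14,\tfrac12]. \tag{6}
$$

A path that uses an edge of tolerance $1$ is longer than $\xi Y+2\eta$. Any other simple $s$–$t$ path $P$ splits into pieces of two kinds: backbone edges, and two-edge *passages* through connectors. A piece *covers* the links that lie between its ends on the backbone. Every link is covered by at least one piece.

A passage through $y$ is *direct* if it joins $v_{I_y}^-$ and $v_{I_y}^+$. It covers one link and has length $2\beta_y\xi$. For any other passage through $y$, the indices $i,i'$ of its ends are not both $I_y$. Take the largest $j$ with $i,i'\in J_{y,j}$. Then $j<k$, and by (4) one of the two edges has tolerance $w_j\xi$. The passage covers at most $w_j$ links.

Thus every piece other than a direct passage has length at least $\xi$ per link covered. If $P$ has $n_0$ direct passages with bit $0$ and $n_1$ with bit $1$, then
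$$
c(P)\ge\xi(L-n_0+n_1). \tag{7}
$$
A simple path has at most one direct passage at each link, so $n_0\le L-Y$ and $c(P)\ge\xi Y$. Equality is attained by following the backbone and bypassing each collapsed link.

Finally, $\xi Y\le1/2$, and every pair other than $\{s,t\}$ has score gap at most $1/2$. Equation (1) now gives (6).

### B.2 A successful output reveals most bits

Call a connector *alone* if no other connector has its location. We define a guess $\hat\beta_y\in\{0,1\}$ from $I_y$ and the output, and show that
$$
\text{on success, at most }2\eta/\xi=L/100\text{ connectors are alone and have }\hat\beta_y\ne\beta_y. \tag{8}
$$

**Score outputs.** Set $\hat\beta_y=0$ exactly when $z$ is equal at the two ends of link $I_y$. Feasibility forces equality across the zero-tolerance backbone edges and across collapsed links. In particular, every guess with $\beta_y=0$ is correct.

Each open link contributes at most $\xi$ to $z_t-z_s$. Success and (6) give
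$$
z_t-z_s\ge1-2(r_c(h)+\eta)=\xi Y-2\eta .
$$
Hence at most $2\eta/\xi$ open links have equal ends. A connector that is alone and has $\beta_y=1$ is located at an open link, and distinct such connectors have distinct links. This proves (8).

**Path outputs.** We may assume that the returned path $P$ is simple. Set $\hat\beta_y=0$ exactly when $P$ uses the direct passage through $y$. If $c(P)\le\xi Y+2\eta$, then (7) gives
$$
(L-Y-n_0)+n_1\le2\eta/\xi .
$$
The first term counts collapsed links at which $P$ has no direct passage with bit $0$. It bounds the number of wrong guesses among connectors that are alone and have bit $0$. The second term counts the wrong guesses with bit $1$. Again (8) follows.

### B.3 Change of measure across rounds

**Isolating one connector.** Suppose the procedure uses at most $N>0$ responses in expectation on every member of the family. Draw the tolerances at random as in Section 4. Let $W_y$ be the event that $y$ is alone and $\hat\beta_y\ne\beta_y$. Let $N_y$ count the queries to classes $(y,\cdot)$, and put $Q=100N/L$. By (8) and Markov's inequality,
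$$
\sum_y\Pr(W_y)\le\frac L{10}+\frac L{100},\qquad\sum_y\Pr(N_y>Q)\le\frac L{100}.
$$
Fix a connector $y$ with $\Pr(W_y)+\Pr(N_y>Q)\le0.12$. Modify the procedure so that it stops, with an arbitrary output, before any round that would make $N_y$ exceed $Q$. Let $\mathbb P$ be the joint law of all locations, bits, the seed and the transcript of the modified procedure. Then
$$
\mathbb P(W_y)\le0.12 . \tag{9}
$$

**The reference law.** Define $\mathbb P_0$ in the same way, with one change. In round $j$, a query to $(y,i)$ is answered as if its tolerance were
$$
f_j(i)=\max\{c_{y,i},\,w_j\xi\}.
$$
By (4), $f_j$ equals $w_j\xi$ on $J_{y,j}$, and equals $w_l\xi$ on $J_{y,l}\setminus J_{y,l+1}$ for $l<j$. It is therefore determined by $J_{y,j}$. Moreover, $f_j$ differs from $c_{y,\cdot}$ only on $J_{y,j+1}$, and by at most $w_j\xi$. For $j=k$ this uses $J_{y,k+1}=\{I_y\}$.

No $f_j$ depends on $\beta_y$. Under $\mathbb P_0$, this bit is independent of the locations and the output taken together. Hence
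$$
\mathbb P_0(W_y)=\tfrac12(1-1/w_0)^{w_0-1}\ge\frac1{2e}>0.18, \tag{10}
$$
where the power is $1$ if $w_0=1$.

**The divergence.** Under $\mathbb P_0$, the first $j-1$ rounds depend on $I_y$ only through $J_{y,j-1}$. Condition on this block, the variables of the other connectors, the seed, and those rounds. The queries of round $j$ are then fixed, while $I_y$ is still uniform on $J_{y,j-1}$. Each query $(y,i)$ in round $j$ therefore has $i\in J_{y,j+1}$ with probability at most $w_{j+1}/w_{j-1}$.

Let $Q_j$ count the queries to $(y,\cdot)$ in round $j$, so that $\sum_jQ_j\le Q$. All other responses have the same conditional law in the two experiments. The chain rule for relative entropy, Lemma 1(a) and (3) give
$$
\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P)\le\sum_{j=1}^k\mathbb E_0[Q_j]\,\frac{w_{j+1}}{w_{j-1}}\cdot\frac{\lambda^2w_j^2\xi^2}{8}\le\frac{\lambda^2\xi^2Q}{8B}.
$$
By (9), (10) and Pinsker's inequality, the left side is at least $2(0.06)^2$. Thus $Q\ge B/(20\lambda^2\xi^2)$, and
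$$
N\ge\frac{LB}{2000\,\lambda^2\xi^2}. \tag{11}
$$
Substituting $\xi=200\eta/L$, $L\ge n/8$ and $B\ge\frac14(p/n)^{1/a_k}$ proves Theorem 5 for $p\ge n$.

### B.4 Fewer classes than profiles

Let $p<n$ and $m=\lfloor(n-1)/p\rfloor$, so that $pm\ge n/4$. The target graph is an $s$–$t$ path made of $p$ consecutive segments of $m$ edges, with any other profiles isolated. Segment $y$ is one class with tolerance $\beta_y\xi$, where the $\beta_y$ are independent fair bits and $\xi=200\eta/(pm)$. Use the same scores as before. Then $d_c(s,t)=m\xi\sum_y\beta_y\le1/2$ and $r_c(h)=(1-d_c(s,t))/2$.

Guess $\hat\beta_y=0$ exactly when $z$ is equal at the ends of segment $y$. The argument of Section B.2 shows that a successful output has at most $2\eta/(m\xi)=p/100$ wrong guesses.

Now apply Section B.3 with $L=p$, $B=1$ and $W_y=\{\hat\beta_y\ne\beta_y\}$. The reference law answers class $y$ with tolerance $\xi$ in every round. It gives $W_y$ probability $1/2$, and its divergence from $\mathbb P$ is at most $\lambda^2\xi^2Q/8$. Inequality (11) becomes $N\ge p/(2000\lambda^2\xi^2)$, which is at least an absolute constant times $\lambda^{-2}pn^2\eta^{-2}$. This completes the proof of Theorem 5. ∎

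## Appendix C. Proof of the upper bound

### C.1 The distance certificate

*Proof of Lemma 7.* Assign each edge one type that it satisfies. Obtain $\ell',u'$ from $\ell,u$ by setting both budgets to zero on edges of type (ii). Balls always refer to the original $u$.

**Step 1: $d_u\le d_{u'}+6n\xi$.** Consider the balls $\mathsf B(x_e,D_e)$ of type (ii) edges in order of nonincreasing radius. Keep each ball that is disjoint from those already kept. The kept balls $\mathsf B(x_i,D_i)$ satisfy
$$
\sum_iD_i\le\xi\sum_i|\mathsf B(x_i,D_i)|\le n\xi.
$$
The ball of any type (ii) edge contains both its endpoints and meets a kept ball of at least the same radius. Both endpoints therefore lie in one of the sets $X_i=\mathsf B(x_i,3D_i)$.

Adding zero-length edges between all pairs in a set of diameter $\Delta$ reduces each distance by at most $\Delta$. To see this, take a new shortest path and replace the part between its first and last visits to the set by an old shortest path.

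Apply this operation to the sets $X_i$ in turn, starting from the lengths $u$. Their diameters start at no more than $6D_i$ and can only decrease, so distances fall by at most $6n\xi$ in total. The final distances are at most $d_{u'}$, since every type (ii) edge now has a parallel edge of length zero.

**Step 2: comparing $u'$ with $\ell'$.** Let $P$ be a simple $\ell'$-shortest path. We bound $u'(P)-\ell'(P)$. Edges of type (i) contribute at most $n\xi$, and edges of type (ii) contribute nothing.

Edges of type (iii) have $\xi/\Lambda\le\ell_e\le1$. Group those on $P$ by the interval $(\theta/2,\theta]$ containing $\ell_e$, where $\theta\in\{1,\frac12,\frac14,\dots\}$. There are at most $\log_2(2\Lambda/\xi)$ nonempty groups. Within a group, $D_e\le\Lambda\theta$.

Suppose a vertex lies in the balls of $M\ge2$ edges of one group. Since $\ell'\le u$, the centers of the first and last of these edges along $P$ are at $\ell'$-distance at most $2\Lambda\theta$. The subpath between these centers is shortest and contains the other $M-2$ edges. Thus $(M-2)\theta/2\le2\Lambda\theta$, and $M\le6\Lambda$. The group therefore contributes at most
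$$
\frac\xi\Lambda\sum_e|\mathsf B(x_e,D_e)|\le\frac\xi\Lambda\cdot6\Lambda n=6n\xi .
$$
Summing gives $d_{u'}\le d_{\ell'}+n\xi[1+6\log_2(2\Lambda/\xi)]$. Combine this with Step 1 and $d_{\ell'}\le d_\ell$. ∎

### C.2 The sampling lemma

*Proof of Lemma 8.* If $\pi=1$, every edge spans itself. In general, process the classes meeting $E$ in order of nondecreasing true tolerance, while building a graph $H\subseteq R$ that starts empty.

Call the current class *exposed* if it has an edge in $E$ whose endpoints are not joined in $H$ by a path of at most $\kappa$ edges. If the class is exposed, reveal whether it was selected. If it was, add one such edge to $H$. When a class is not exposed, all its edges in $E$ are spanned, because the edges already in $H$ have no larger tolerance.

Whether a class is exposed is determined before its selection is revealed. Hence
$$
\mathbb E|H|=\pi\,\mathbb E[\text{number of exposed classes}].
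$$
It remains to show that $H$ has fewer than $2n$ edges. By construction, it has no cycle with at most $\kappa$ edges. If it had $2n$ or more edges, repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. The non-backtracking walks of length $\kappa/2$ from a vertex of that subgraph would have distinct endpoints. There are at least $3\cdot2^{\kappa/2-1}>n$ such walks, a contradiction. ∎

### C.3 Correctness and response count

*Proof of Theorem 6.* Each round makes at most $n^2$ measurements. Let $\mathcal G$ be the event that every measured interval contains its true tolerance. Then $\Pr(\mathcal G)\ge1-\delta/n$. On $\mathcal G$, the procedure does not stop early, and $\ell\le c\le u$ throughout.

If $p\le n$, every band has width at most $2\eta/n$. Summing along a simple $\ell$-shortest path gives (5), and Lemma 1(b) gives the cost. Assume from now on that $p>n$.

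**Failed checks are unspanned.** Let $R_j$ consist of the edges of $E_{j-1}$ whose classes are selected in round $j$. We claim that, on $\mathcal G$, no edge of $F_{j+1}$ is spanned by $R_j$.

Let $e\in F_{j+1}\subseteq A_j$, with $D_e,m_e$ as stored in round $j$. The sorting rule gives $\xi m_e<D_e$ and $w_j\xi<D_e/\Lambda$. The failed check gives
$$
c_e\le\ell_e+\xi m_e/\Lambda<2D_e/\Lambda.
$$
After round $j$, each $e'\in R_j$ has $u_{e'}\le c_{e'}+w_j\xi$. If $R_j$ spanned $e$, we would have
$$
D_e\le\kappa(c_e+w_j\xi)<3\kappa D_e/\Lambda=D_e,
$$
which is impossible. This proves the claim.

**Correctness.** If $k\ge2$, round $k-1$ selects every class meeting $E_{k-2}$, because $w_k=1$. The claim and Lemma 8 then give $F_k=\varnothing$ on $\mathcal G$. If $k=1$, the same holds because $A_0=\varnothing$. Thus, on $\mathcal G$, every target edge is either retired or belongs to $E_{k-1}$. The conditions of Lemma 7 hold as follows.

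- Source edges satisfy (i). So do the edges of $E_{k-1}$, since round $k$ selects all their classes and measures them to width $\xi$.
- An edge retired in a sorting step satisfies (ii).
- An edge retired in a checking step satisfies (iii), since $D_e>\xi m_e\ge\xi$ and $\ell_e\le1$.

Later measurements only raise $\ell$, lower $u$ and enlarge balls, so these conditions persist. Lemma 7 gives (5).

**The number of unresolved classes.** Fix a sorting step and an owner. For any $m$, at most $m$ edges with this owner have $m_e\le m$. Indeed, the largest of their balls contains all their other endpoints, and these endpoints are distinct.

This has two consequences. First, the $i$th smallest value of $m_e$ at an owner is at least $i$, so
$$
\sum_{e\in A_j}m_e^{-2}\le n\sum_{i\ge1}i^{-2}\le2n. \tag{12}
$$
Second, an edge sorted into $E_j$ has $m_e<D_e/\xi\le\Lambda w_j$. There are at most $\Lambda nw_j$ such edges.

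Write $\|E\|$ for the number of classes meeting $E$, and treat all sets as empty after an early stop. We have $F_1=\varnothing$. For $j\ge2$, round $j-1$ selects classes with probability $1/w_j$. Apply Lemma 8 conditionally on the history before that round. Together with the claim, it gives
$$
\mathbb E\|F_j\|\le2nw_j+p\Pr(\mathcal G^c)\le3nw_j .
$$
Since also $\|E_0\|\le p=nw_0$,
$$
\mathbb E\|E_j\|\le(\Lambda+3)nw_j\qquad(0\le j<k). \tag{13}
$$

**Responses.** Put $G=2\log(2/\delta')/(\lambda\nu\xi)^2$. A measurement to width $\tau\xi$ uses at most $G/\tau^2+1$ responses. The terms $+1$ total at most $n^2$ per round. Apart from them, (13) and (3) bound the expected cost of sampling in round $j$ by
$$
\frac{(\Lambda+3)nw_{j-1}}{w_{j+1}}\cdot\frac G{w_j^2}=(\Lambda+3)nBG,
$$
and (12) bounds the cost of checking by $2n\Lambda^2G$. The expected total is at most
$$
k\big[(\Lambda+3)nBG+2n\Lambda^2G+n^2\big].
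$$
Here $k,\Lambda=O(\log n)$, $B\ge1$, and $G=O(n^2\eta^{-2}\log^2(n/\eta)\log(n/\delta))$. This gives the stated bound. Beyond averaging responses, each round needs one all-pairs shortest-path computation and the ball counts, so the running time is polynomial. ∎

## Appendix D. Relative accuracy and shortest paths

*Proof of Corollary 4.* For (a), additive error $\alpha/4$ implies relative error at most $\alpha$ when $r_c(h)\ge1/4$, so Theorem 6 gives the upper bound. On the family of Theorem 5 we have $1/4\le r_c(h)\le1/2$. Relative error $\alpha$ there implies additive error $\alpha/2$, which gives the lower bound.

For (b), apply Theorem 6 with one class per edge and return a $u$-shortest path. Under (5), its true length is at most
$$
d_u(s,t)\le d_\ell(s,t)+2\eta\le d_c(s,t)+2\eta .
$$
Conversely, a procedure for edge-specific lengths can be run on the instance of Theorem 5 with $p=\binom n2$, by answering each edge query with a query to its class. The path statement of that theorem gives the lower bound.

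The proofs use the response model only through Lemma 1. Standard Gaussian noise satisfies part (a) with $\lambda=2$. It satisfies part (b), using the sample mean, with $\lceil8\log(2/\delta')/\tau^2\rceil$ responses. Both bounds therefore hold for Gaussian noise as well. ∎
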